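\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,times,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\begin{center}
{\bf\LARGE Mirror descent as natural gradient descent:\\[4pt]
a proof from the definitions}

\vspace*{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the theorem of Raskutti and Mukherjee
that mirror descent with a Bregman divergence is natural gradient descent on
the dual Riemannian manifold. Existing proofs pass between the two algorithms
by quoting Legendre duality, which says that the gradients of a convex function
and of its conjugate are inverse maps. Our proof quotes no duality theorem. We
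check, with one tangency and one use of the chain rule, that the mirror descent
problem is the optimization problem that defines the conjugate at the natural
gradient iterate. The argument uses no second derivative of the potential, no
condition on it at the boundary, and no convexity of the losses. We also
construct the dual manifold without the inverse function theorem, and derive
the asymptotic efficiency of mirror descent in exponential families by a direct
calculation.
\end{abstract}

\section{Introduction}

In online learning one picks parameters $\theta_1,\theta_2,\dots$ from a convex
set $\Theta\subset\R^p$ and pays a differentiable loss $f_t(\theta_t)$ at time
$t$. The basic algorithm is gradient descent,
$\theta_{t+1}=\theta_t-\alpha_t\nabla f_t(\theta_t)$, with step-sizes
$\alpha_t>0$. It measures steps in the Euclidean norm, and there are two
classical ways to substitute another geometry. Raskutti and
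Mukherjee~\cite[Theorem~1]{RM} proved that the two give the same algorithm in
different co-ordinates. This paper asks how little is needed to prove their
theorem.

\subsection{Natural gradient descent on a Riemannian manifold}

The first way, due to Amari~\cite{Amari}, changes the inner product. Let
$\mathcal M\subset\R^p$ be an open set with a metric, that is, a symmetric
positive definite matrix $\mathcal H(\mu)$ at each point. For losses
$\tilde f_t$ on $\mathcal M$, the \emph{natural gradient step} is
\begin{equation}\label{EqnNG}
\mu_{t+1}=\mu_t-\alpha_t\,\mathcal H(\mu_t)^{-1}\nabla\tilde f_t(\mu_t).
\end{equation}

\subsection{Bregman divergences and mirror descent}

The second way, due to Nemirovski and Yudin~\cite{NY}, changes the penalty for
moving. We use the formulation of Beck and Teboulle~\cite{BT}. Let $\Theta$ be
open and convex, let $G:\Theta\to\R$ be convex and differentiable, and write
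$g=\nabla G$. The \emph{Bregman divergence}
\[
B_G(\theta,\theta')=G(\theta)-G(\theta')-\ip{g(\theta')}{\theta-\theta'}
\]
is nonnegative because $G$ is convex. The \emph{mirror descent step} is
\begin{equation}\label{EqnMD}
\theta_{t+1}=\arg\min_{\theta\in\Theta}
\Big\{\ip{\theta}{\nabla f_t(\theta_t)}
+\frac1{\alpha_t}B_G(\theta,\theta_t)\Big\}.
\end{equation}

\subsection{Our contribution}

The proof in~\cite{RM} has three ingredients: the stationarity condition
for~\eqref{EqnMD}, the chain rule, and the quoted fact that $\nabla G$ and the
gradient of the conjugate of $G$ are inverse maps. The accounts of Khan and
Rue~\cite[\S2.2]{KR} and Wu and Gardner~\cite[\S2]{WG} rest on the same fact.
The geometric treatments of Omiya and Komaki~\cite[\S3]{OK} and Elshiaty and
Petra~\cite{EP} build it into the definition of a dually flat space. Its
standard justification, spelled out in~\cite[\S2.2]{EP}, is the Legendre
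duality theorem~\cite[Theorem~26.5]{Rock} followed by the inverse function
theorem. The duality theorem in turn relies on biconjugation and on the duality
between strict convexity and smoothness. It also requires $\|\nabla G\|$ to
blow up at the boundary of $\Theta$.

We remove this input. Starting from the natural gradient step, we need only the
gradient of the conjugate at the current iterate, and one sentence computes it
from the definition. The whole proof is then a paragraph of calculus. The
saving lies in what the proof depends on: a reader who takes Legendre duality
as free will find the old and new arguments of similar length.

The individual steps are not new. The chain rule computation is the one
in~\cite{RM}, and Warmuth and Jagota~\cite{WJ} had earlier proved the
equivalence in continuous time (see~\cite{AW}). The tangency argument is the
classical envelope argument~\cite[Theorem~1]{MS}, and is the elementary part
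of~\cite[Theorem~23.5]{Rock}. Reading a mirror step as the evaluation of a
conjugate goes back to~\cite{NY,BT}. Gunasekar, Woodworth and
Srebro~\cite{GWS} also avoid duality, but prove a different statement, that
mirror descent is a partial discretization of the primal gradient flow.

\section{Equivalence through the conjugate function}

The first two subsections define the objects in the theorem and the third
proves it. The fourth, which the proof does not use, says when the dual
manifold exists.

\subsection{The conjugate function}

For $\theta\in\Theta$ and $\mu\in\R^p$ let
\begin{equation}\label{EqnH}
L(\theta,\mu)=\ip{\theta}{\mu}-G(\theta),
\qquad
H(\mu)=\sup_{\theta\in\Theta}L(\theta,\mu).
\end{equation}
The function $H$ is the \emph{conjugate} of $G$. It is the upper envelope of
the affine functions $L(\theta,\cdot)$, and the slope of $L(\theta,\cdot)$ is
$\theta$.

\subsection{The dual Riemannian manifold}

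The \emph{dual co-ordinate} of $\theta$ is $\mu=g(\theta)$, and
$\Phi=g(\Theta)$. We call $(\Phi,\nabla^2H)$ the \emph{dual Riemannian
manifold} of $G$ when $\Phi$ is open and $H$ is twice differentiable on $\Phi$
with positive definite Hessian. This is the setting of~\cite{RM}, and it gives
a meaning to~\eqref{EqnNG} with $\mathcal H=\nabla^2H$.

Taking $\Theta$ open loses no generality. If $\Theta$ contained a boundary
point $\theta$, with outward normal $n$, then $\theta$ would attain the
supremum in~\eqref{EqnH} at $g(\theta)+sn$ for all $s\ge0$. So $H$ would be
affine on this ray and could not have a positive definite Hessian at
$g(\theta)$.

\subsection{Main result}

\begin{theorem}[Raskutti and Mukherjee]\label{ThmMain}
Let $(\Phi,\nabla^2H)$ be the dual Riemannian manifold of $G$. For every
$\theta_t\in\Theta$, the point $\mu_t=g(\theta_t)$ satisfies
$\nabla H(\mu_t)=\theta_t$, so $\tilde f_t=f_t\circ\nabla H$ is the loss $f_t$
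in dual co-ordinates. Let $\mu_{t+1}$ be the natural gradient
step~\eqref{EqnNG} for $\tilde f_t$ on $(\Phi,\nabla^2H)$. Then
$\theta\in\Theta$ solves the mirror descent step~\eqref{EqnMD} if and only if
$g(\theta)=\mu_{t+1}$.
\end{theorem}

The idea is that~\eqref{EqnMD} is the optimization problem that defines
$H(\mu_{t+1})$.

\begin{proof}
For all $\theta\in\Theta$ we have
$L(\theta_t,\mu_t)-L(\theta,\mu_t)=B_G(\theta,\theta_t)\ge0$, so
$L(\theta_t,\mu_t)=H(\mu_t)$. Thus the affine function $L(\theta_t,\cdot)\le H$
touches $H$ at $\mu_t$, and their slopes there agree:
$\nabla H(\mu_t)=\theta_t$. The chain rule gives
$\nabla\tilde f_t(\mu_t)=\nabla^2H(\mu_t)\nabla f_t(\theta_t)$,
so~\eqref{EqnNG} reads $\mu_{t+1}=\mu_t-\alpha_t\nabla f_t(\theta_t)$. Hence
$\alpha_t$ times the objective in~\eqref{EqnMD} is
\begin{equation}\label{EqnKey}
\alpha_t\ip{\theta}{\nabla f_t(\theta_t)}+H(\mu_t)-L(\theta,\mu_t)
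\;=\;H(\mu_t)-L(\theta,\mu_{t+1}).
\end{equation}
This is a convex function of $\theta$ on an open set, so it is minimal exactly
where its gradient $g(\theta)-\mu_{t+1}$ vanishes.
\end{proof}

In particular the mirror step has a solution precisely when the natural
gradient step stays in $\Phi$. The solution is then unique and equals
$\nabla H(\mu_{t+1})$. By induction, if $\mu_1=g(\theta_1)$, the two algorithms
are defined for the same number of steps and $\mu_t=g(\theta_t)$ throughout.

The identity $\nabla H(\mu_t)=\theta_t$ is the only part of duality that
remains, and every proof must establish it. Indeed, for
$f_t(\theta)=\frac12\|\theta\|^2$ the natural gradient step is
$\mu_t-\alpha_t\nabla H(\mu_t)$, while for small $\alpha_t$ the mirror step has
dual co-ordinate $\mu_t-\alpha_t\theta_t$. So the identity is itself a special
case of the equivalence.

\subsection{Existence of the dual manifold}

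In~\cite{RM} the dual manifold is taken to exist whenever $G$ is strictly
convex and twice differentiable. Slightly more is needed: for
$G(\theta)=\theta^4/4$ the conjugate $H(\mu)=\frac34|\mu|^{4/3}$ has no second
derivative at $0$. For twice differentiable $G$ the right condition is that
$\nabla^2G$ be positive definite, a property that~\cite{RM} also uses. It is
necessary, as one sees by differentiating $\nabla H(g(\theta))=\theta$. Its
sufficiency is classical (see Crouzeix~\cite{Crouzeix} for the relation between
the Hessians). We prove it by taking a small mirror step, to show that neither
Legendre duality nor the inverse function theorem is concealed in the setting
of Theorem~\ref{ThmMain}.

\begin{proposition}\label{PropDual}
If $G$ is twice differentiable on $\Theta$ with positive definite Hessian, then
$\Phi$ is open, $H$ is twice differentiable on $\Phi$, and
$\nabla^2H(g(\theta))=[\nabla^2G(\theta)]^{-1}$.
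\end{proposition}

\begin{proof}
Fix $\theta\in\Theta$ and let $\mu=g(\theta)$. By Taylor's formula there are
$c,r>0$ such that $\theta+u\in\Theta$ and $B_G(\theta+u,\theta)\ge c\|u\|^2$
for $\|u\|\le r$. Given $\|v\|<cr$, let $u$ minimize
$B_G(\theta+u,\theta)-\ip uv$ over this closed ball. Comparison with $0$ gives
\[
c\|u\|^2\le B_G(\theta+u,\theta)\le\ip uv,
\qquad\text{so}\qquad \|u\|\le\|v\|/c<r.
\]
The minimizer is therefore interior, and $g(\theta+u)=\mu+v$. Thus $\Phi$ is
open.

As before, $B_G\ge0$ gives $H(\mu)=L(\theta,\mu)$ and
$H(\mu+v)=L(\theta+u,\mu+v)$. Hence
\[
H(\mu+v)-H(\mu)-\ip\theta v=\ip uv-B_G(\theta+u,\theta)
\in\big[0,\ \|v\|^2/c\big].
\]
So $H$ is differentiable at $g(\theta)$ with gradient $\theta$. Since $\theta$
was arbitrary, $\nabla H(\mu+v)-\nabla H(\mu)=u$. Finally
$v=g(\theta+u)-g(\theta)=\nabla^2G(\theta)u+o(\|u\|)$ and $\|u\|\le\|v\|/c$,
so $u=[\nabla^2G(\theta)]^{-1}v+o(\|v\|)$.
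\end{proof}

\section{Consequences}

We first recover the statistical application in~\cite{RM}, and then describe
what the proof gives when a constraint is active.

\subsection{Efficiency in exponential families}

Let $p(y\mid\theta)=\exp(\ip\theta y-G(\theta))$ be the densities, with respect
to a fixed measure, of a minimal exponential family whose natural parameter
space $\Theta$ is open. Let $K$ be the closed convex hull of the support. We
use three standard facts~\cite[Chapters~2 and~3]{Brown}: the mean of $y$ is
$g(\theta)$, its covariance is the positive definite matrix
$\nabla^2G(\theta)$, and $\Phi$ is the interior of $K$. By
Proposition~\ref{PropDual} the Fisher information for $\mu$ is
$\nabla^2H\,\nabla^2G\,\nabla^2H=\nabla^2H$. The Cram\'er--Rao bound for $T$
samples is therefore $\frac1T[\nabla^2H(\mu)]^{-1}$.

In~\cite{RM}, efficiency is deduced from an asymptotic theorem of
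Amari~\cite{Amari}. That theorem can be avoided because the iterates are
running averages, a fact familiar from Azoury and Warmuth~\cite{AzW}.

\begin{corollary}
Let $y_1,y_2,\dots$ be independent samples from $p(\cdot\mid\theta^*)$, and let
$\mu^*=g(\theta^*)$. Run mirror descent from a fixed $\theta_1\in\Theta$ with
$f_t(\theta)=-\log p(y_t\mid\theta)$ and $\alpha_t=1/(t+k)$, where $k>0$. Then
almost surely every step is defined, and $\mu_t=g(\theta_t)$ satisfies
\[
\lim_{T\to\infty}T\,\mathbb E\big[(\mu_{T+1}-\mu^*)(\mu_{T+1}-\mu^*)^\top\big]
=[\nabla^2H(\mu^*)]^{-1}.
\]
\end{corollary}

\begin{proof}
Here $\nabla f_t(\theta_t)=\mu_t-y_t$, so the natural gradient step is
$\mu_{t+1}=(1-\alpha_t)\mu_t+\alpha_ty_t$. It lies in $\Phi$ because $\mu_t$ is
interior to $K$, $y_t\in K$ and $0<\alpha_t<1$. By Theorem~\ref{ThmMain} it is
the dual co-ordinate of the mirror step. Induction gives
$\mu_{T+1}=(k\mu_1+y_1+\dots+y_T)/(T+k)$, so the expectation equals
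\[
\frac{T\,\nabla^2G(\theta^*)+k^2(\mu_1-\mu^*)(\mu_1-\mu^*)^\top}{(T+k)^2}.
\]
Multiply by $T$, let $T\to\infty$ and apply Proposition~\ref{PropDual}.
\end{proof}

The step-sizes $1/t$ of~\cite{RM} correspond to $k=0$ and give the sample mean,
provided every step is defined. For the Bernoulli family the first step is not,
since $\mu_2=y_1\notin\Phi=(0,1)$. This is why we take $k>0$.

\subsection{Steps that reach the boundary}

Now let $\Theta$ be any convex set. Suppose that $\theta_t$ is an interior
point and that $H$ has an invertible Hessian at $\mu_t$. The derivation
of~\eqref{EqnKey} is unchanged, since it takes derivatives only at $\theta_t$
and $\mu_t$. So any solution $\theta_{t+1}$ of~\eqref{EqnMD} attains the
supremum defining $H(\mu_{t+1})$. If $H$ is differentiable at $\mu_{t+1}$, the
same tangency argument gives
\[
\theta_{t+1}=\nabla H(\mu_{t+1}),
\]
which is the conjugate form of mirror descent~\cite{NY,BT}. The natural
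gradient step thus determines the mirror step even when stationarity fails. For
example, take $\Theta=[0,1]$, $G(\theta)=\theta^2/2$, $f_t(\theta)=\theta$,
$\theta_t=\frac12$ and $\alpha_t=1$. Then $\mu_{t+1}=-\frac12$ and
$\theta_{t+1}=0=\nabla H(-\frac12)$, although $g(\theta_{t+1})\ne\mu_{t+1}$.

\section{Discussion}

We have proved the equivalence of mirror descent and dual natural gradient
descent from the definitions of the two steps and of the conjugate. The proof
identifies the whole mirror descent objective through~\eqref{EqnKey}. Because
it does not use the Legendre duality theorem, it applies directly to potentials
outside the scope of that theorem, such as $\theta^2/2$ on $(0,1)$.

The argument does rely on $B_G(\theta,\theta_t)$ being a fixed function of
$\theta$ plus an affine one, since this lets the linearized loss be absorbed
into $\mu_t$. Proximity functions such as $\|\theta-\theta_t\|_q^2$ with
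$q\ne2$ lack this property in general, and the question raised in~\cite{RM}
about their geometry needs a different approach.

\begin{thebibliography}{99}

\bibitem{Amari} S.~Amari. Natural gradient works efficiently in learning.
\emph{Neural Computation}, 10(2):251--276, 1998.

\bibitem{AW} E.~Amid and M.~K. Warmuth. Reparameterizing mirror descent as
gradient descent. In \emph{NeurIPS}, 2020. arXiv:2002.10487.

\bibitem{AzW} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line
density estimation with the exponential family of distributions.
\emph{Machine Learning}, 43:211--246, 2001.

\bibitem{BT} A.~Beck and M.~Teboulle. Mirror descent and nonlinear projected
subgradient methods for convex optimization. \emph{Operations Research
Letters}, 31(3):167--175, 2003.

\bibitem{Brown} L.~D. Brown. \emph{Fundamentals of Statistical Exponential
Families}. Institute of Mathematical Statistics, 1986.

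\bibitem{Crouzeix} J.-P. Crouzeix. A relationship between the second
derivatives of a convex function and of its conjugate. \emph{Mathematical
Programming}, 13:364--365, 1977.

\bibitem{EP} Y.~Elshiaty and S.~Petra. On relative smoothness in dually flat
geometry. arXiv:2611.12182, 2026.

\bibitem{GWS} S.~Gunasekar, B.~Woodworth and N.~Srebro. Mirrorless mirror
descent: a natural derivation of mirror descent. In \emph{AISTATS}, PMLR
130:2305--2313, 2021.

\bibitem{KR} M.~E. Khan and H.~Rue. The Bayesian learning rule.
arXiv:2107.04562, 2021.

\bibitem{MS} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice
sets. \emph{Econometrica}, 70(2):583--601, 2002.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.

\bibitem{OK} G.~Omiya and F.~Komaki. Minimization of functions on dually flat
spaces using geodesic descent based on dual connections. arXiv:2512.09358,
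2025.

\bibitem{RM} G.~Raskutti and S.~Mukherjee. The information geometry of mirror
descent. \emph{IEEE Transactions on Information Theory}, 61(3):1451--1457,
2015. References are to the preprint, arXiv:1310.7780.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University
Press, 1970.

\bibitem{WJ} M.~K. Warmuth and A.~Jagota. Continuous and discrete-time
nonlinear gradient descent: relative loss bounds and convergence. In
\emph{Fifth International Symposium on Artificial Intelligence and
Mathematics}, 1998.

\bibitem{WG} K.~Wu and J.~R. Gardner. Understanding stochastic natural gradient
variational inference. In \emph{ICML}, 2024. arXiv:2406.01870.

\end{thebibliography}

\end{document}
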